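# Efficient sparsity adaptive changepoint estimation without spacing or signal strength conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n$ observations of $p$ time series whose mean changes $J$ times, the $j$th change affecting an unknown set of $k_j$ series. We give two procedures that run in time $np$ up to logarithmic factors, and whose guarantees hold however close or weak the changes are. Suppose the noise is independent and standard Gaussian. With high probability, the first procedure returns at most $J$ changepoints and leaves signal energy $O\{\sum_j r(k_j)\}$ unexplained, where $r$ is the sparse detection boundary. The second estimates the whole mean matrix with risk $O[p+\log n+\sum_j\{k_j\log(ep/k_j)+\log n\}]$. Both bounds come from oracle inequalities. Both are minimax optimal up to constants over matrices with at most $J$ changes of sparsity at most $k$, for all $p$ and $k$, when $2\le J\le n^{1-\alpha}$ with $\alpha>0$ fixed and $n$ large. The second rate is that of penalized least squares over all changepoints and subsets. We show that a criterion of this type is NP-hard to minimize, and reach the rate instead by univariate dynamic programming with learned penalties.

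## 1 Introduction

When many sensors monitor one system, an event usually moves only some of them. Events may follow each other closely, take several time steps to unfold, or reach different sensors at slightly different times. The analyst wants to know when the mean changed, in which series, and by how much.

For one series, these questions can be answered without assumptions on the signal. Penalized least squares satisfies an oracle inequality (Birgé and Massart, 2001) and is computed by dynamic programming (Jackson et al., 2005). The minimax risk is known (Gao et al., 2020), and multiscale methods have similar guarantees (Frick et al., 2014; Li et al., 2019).

Methods for many series include those of Cho and Fryzlewicz (2015), Wang and Samworth (2018) and Tickle et al. (2021). Building on the tests of Liu et al. (2021), both Pilliat et al. (2023) and the ESAC method of Moen et al. (2023) recover changepoints in nearly linear time under the signal-to-noise (SNR) condition
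$$
\varphi_j^2\Delta_j\ge C\,r(k_j). \tag{1}
$$
Here $\varphi_j$ is the size of the $j$th change, $k_j$ is its sparsity, and $r$ is given in (2) below. The spacing $\Delta_j$ is the distance to the nearest other change in *any* series. A transition that takes two time steps, or a tiny change in an unrelated sensor, can therefore reduce $\Delta_j$ to $1$ and void the guarantee. These results also concern only the times of the changes. Methods that fit times and subsets jointly have relied on exponential-time search, heuristics or Markov chain Monte Carlo (Pickering, 2016; Fan and Mackey, 2017).

In this paper we drop condition (1), keeping both sparsity adaptivity and nearly linear running time. There are three results.

1. **The times.** For independent Gaussian noise of known variance, we find at most $J$ changepoints such that the variation of the mean inside each estimated segment is at most a constant times the sum of $r(k_j)$ over the changes in that segment. When (1) holds, the procedure also has the guarantee of ESAC.
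2. **The mean.** We estimate the full mean matrix at the rate of the combinatorial penalized least squares estimator. The noise may be independent sub-Gaussian or correlated Gaussian, with a known bound on its scale. The series may react to a change with lags of up to $\Delta_j/4$.
3. **Optimality.** Both rates are minimax optimal for every $p$ and $k$ when $2\le J\le n^{1-\alpha}$ and $n$ is large.

The closest earlier work is that of Pilliat et al. (2023) and Maeng et al. (2026). Pilliat et al. allow changes that violate (1), but promise to find only those that satisfy it. Maeng et al. bound the squared error of a bottom-up estimator. Their bound is governed by the largest sparsity, in which it grows linearly up to order $p/\log n$, and their initial fit may have of order $J\log n$ changepoints. To our knowledge, neither of our rates was previously known to be attainable in polynomial time for all sparsities.

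Section 2 describes the model. Section 3 presents the procedures, their guarantees and the lower bounds. The main results are proved in Appendix A, using lemmas from Appendix B. The contribution is theoretical, and the constants are not tuned for practice.

We write $[p]=\{1,\dots,p\}$, $(s,e]=\{s+1,\dots,e\}$ and $(s,e)=\{s+1,\dots,e-1\}$. For a matrix $Y$, $Y_t$ is column $t$ and $\|Y\|$ is the Frobenius norm. For an interval $I$, $\bar Y_I$ is the average of the columns in $I$, and
$$
\|Y\|_I^2=\sum_{t\in I}\|Y_t\|^2,\qquad V_I(Y)=\sum_{t\in I}\|Y_t-\bar Y_I\|^2 .
$$
A *dyadic* interval has the form $(a2^h,(a+1)2^h]$ with integers $a,h\ge0$. The letters $c,C$ denote positive universal constants that may change between lines.

## 2 Problem description

We observe $X=\mu+W\in\mathbb R^{p\times n}$, where $n\ge3$ and $\mu$ is an arbitrary matrix. After division by a known noise level, the noise satisfies one of the following.

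**(G)** The entries of $W$ are independent and $\mathrm N(0,1)$.

**(S)** Either the entries are independent with $\mathbb Ee^{aW_{it}}\le e^{a^2/2}$ for all real $a$, or $W$ is centred Gaussian and its $np\times np$ covariance matrix has no eigenvalue above $1$.

A *jump* of a matrix $\nu$ is a pair $(i,t)$ with $\nu_{i,t+1}\ne\nu_{it}$, and $K(\nu)$ is the number of jumps. The times at which jumps occur are the *changepoints* $\eta_1(\nu)<\dots<\eta_{J(\nu)}(\nu)$. The number of jumps at the $j$th changepoint is its *sparsity* $k_j(\nu)$. We omit the argument when $\nu=\mu$. With $\eta_0=0$ and $\eta_{J+1}=n$, put
$$
\Delta_j=\min(\eta_j-\eta_{j-1},\eta_{j+1}-\eta_j),\qquad \varphi_j=\|\mu_{\eta_j+1}-\mu_{\eta_j}\|.
$$

For $T\subseteq[n-1]$, let $P_TY$ be $Y$ averaged over each segment of the partition that $T$ defines. We measure the error of a set of estimated changepoints $\widehat T$ by the unexplained energy $\|\mu-P_{\widehat T}\mu\|^2$, subject to $|\widehat T|\le J$. We measure the error of an estimated mean $\widehat\mu$ by $\|\widehat\mu-\mu\|^2$.

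Let $L=\log n$ and $\ell=\log(enp)$. Define $r(0)=\Psi(0)=0$ and, for $k\in[p]$,
$$
r(k)=k\log\Big(1+\frac{\sqrt{pL}}{k}\Big)+L,\qquad \Psi(k)=k\log\frac{ep}{k}+L. \tag{2}
$$
Both functions are nondecreasing and concave on $\{0,\dots,p\}$. Up to constants, $r$ is the function of the same name in Moen et al. (2023).

## 3 Method and results

### 3.1 Testing a single window

For a power of two $w$ and an integer $w\le v\le n-w$, the *window* $(v-w,v+w]$ has CUSUM vector
$$
C_{v,w}(X)=(2w)^{-1/2}\Big(\sum_{t=v+1}^{v+w}X_t-\sum_{t=v-w+1}^{v}X_t\Big).
$$
We aggregate its coordinates with one score for all sparsities:
$$
F(y)=\sum_{i=1}^p\log\{1-\omega+\omega q(y_i)\},\qquad q(z)=\frac{\sqrt3}{2}e^{z^2/8},\qquad \omega=\min(1,\sqrt{L/p}).
$$
This is a variant of the sparsity likelihood score of Hu et al. (2023). A window is *rejected* if $F\{C_{v,w}(X)\}>8L$.

**Proposition 3.1.** *There is a universal constant $C_0>2$ such that the following holds for $Y\sim\mathrm N_p(\theta,I)$.*

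*(a) If $\|\theta\|^2\le2L$, then $\mathbb P\{F(Y)>8L\}\le n^{-3}$.*

*(b) If $\sum_{i\in A}\theta_i^2\ge C_0r(|A|)$ for some nonempty $A\subseteq[p]$, then $\mathbb P\{F(Y)\le8L\}\le n^{-3}$.*

Part (b) does not require $\theta$ to be sparse. This matters because a window may contain many changes.

### 3.2 Estimation of the changepoints

As in Frick et al. (2014), we take the fewest changepoints that are compatible with all the tests.

> **Algorithm 1.** Set $\widehat J=0$ and $\widehat\eta_0=0$.
>
> For $e=2,\dots,n$: if some rejected window $(s,e]$ has $s\ge\widehat\eta_{\widehat J}$, increase $\widehat J$ by one and set $\widehat\eta_{\widehat J}=e-1$.
>
> Return $\widehat T=\{\widehat\eta_1,\dots,\widehat\eta_{\widehat J}\}$.

**Theorem 3.2.** *Assume (G), and let $\mu$ be arbitrary. With probability at least $1-1/n$, the following hold simultaneously for all $\nu\in\mathbb R^{p\times n}$.*

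*(i) $\widehat J\le J(\nu)+\|\mu-\nu\|^2/L$.*

*(ii) Every segment $I=(s,e]$ of $\widehat T$ satisfies*
$$
V_I(\mu)\le C\Big\{\|\mu-\nu\|_I^2+\sum_{j:\,\eta_j(\nu)\in(s,e)}r(k_j(\nu))\Big\}.
$$

*(iii) If $\varphi_j^2\Delta_j\ge8C_0r(k_j)$, the distance from $\eta_j$ to $\widehat T$ is less than $\Delta_j/2$ and at most $4C_0r(k_j)/\varphi_j^2$.*

Taking $\nu=\mu$ and summing (ii) over the segments gives
$$
\widehat J\le J,\qquad \|\mu-P_{\widehat T}\mu\|^2\le C\sum_{j=1}^Jr(k_j). \tag{3}
$$
If every change satisfies (1), then (i) and (iii) give $\widehat J=J$ and the localization rate of ESAC.

Part (ii) is the main statement. As an example, let a $k$-sparse change of size $\varphi$ be made in two equal consecutive steps in the middle of the sample. Condition (1) asks for $\varphi^2\ge Cr(k)$. Part (ii) places an estimate within $Cr(k)/\varphi^2$ of the transition as soon as $n\varphi^2\ge Cr(k)$.

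Each change affects windows at $\log n$ scales, so summing over windows would lose a factor $\log n$ in (ii). Lemma B.3 avoids this. It selects Haar coefficients that carry half of the energy of each row, in such a way that rows which share changepoints also share coefficients.

### 3.3 Estimation of the mean

Averaging $X$ over the estimated segments costs a variance of about $p$ per changepoint, even when only one series has changed. The classical remedy is to minimize
$$
\|X-\nu\|^2+C\sum_j\Psi(k_j(\nu)),
$$
but this penalty couples all the rows. We instead let each row solve its own segmentation problem, paying a price for each segment that depends on the segment's rough position and length. The prices are then learned from the choices of the rows.

Let $\mathcal U$ be the set of dyadic subintervals of $(0,n]$, so that $|\mathcal U|\le2n$. A *tile* is a pair $(I,u)$ with $u\in\mathcal U$ and $u\subseteq I\subseteq(0,n]$, where $I$ is an interval that shares an endpoint with $u$ and has $|I|\le4|u|$. A *tiling* $S$ assigns to each row a set of tiles whose intervals $I$ partition $(0,n]$.

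Let $X^S$ be $X$ with each row averaged over these intervals. Let $x_{iu}(S)\in\{0,1\}$ indicate whether row $i$ has a tile of the form $(I,u)$; it can have at most one. Given prices $\pi\in[0,\infty)^{p\times\mathcal U}$ and $\varepsilon\in(0,1/2]$, a *best response* is a tiling that minimizes
$$
\|X-X^S\|^2+\lambda\sum_{i,u}(1+\pi_{iu})\,x_{iu}(S),\qquad \lambda=1300/\varepsilon. \tag{4}
$$

We keep each price vector $\pi_u=(\pi_{iu})_{i\in[p]}$ in the polytope
$$
\mathcal B=\Big\{y\in[0,\infty)^p:\ \sum_{i\in A}y_i\le\Psi(|A|)\text{ for all }A\subseteq[p]\Big\}.
$$
Write $\Pi$ for the Euclidean projection onto $\mathcal B$, and let
$$
Q_{iu}(Y)=\max_{I:\,(I,u)\text{ is a tile}}\ \frac1{|I|}\Big(\sum_{t\in I}Y_{it}\Big)^2 .
$$
Below, $\wedge$ denotes the coordinatewise minimum, and $C_1$ is a sufficiently large universal constant.

> **Algorithm 2.**
>
> 1. Let $\widetilde\mu=X^S$, where $S$ is a best response to the constant prices $\pi_{iu}=\ell$.
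> 2. Set $\pi^1_u=\Pi\{\tfrac9{1300}Q_u(X-\widetilde\mu)\wedge\ell\}$ for all $u$.
> 3. For $\tau=1,\dots,R=\lceil C_1\ell^3/\varepsilon^2\rceil$: compute a best response $S^\tau$ to $\pi^\tau$, and set $\pi^{\tau+1}_u=\Pi\{\pi_u^\tau+x_u(S^\tau)\}$ for all $u$.
> 4. Return $\widehat\mu=X^{S^\tau}$ for an independent uniformly random $\tau\in[R]$.

Step 3 is online gradient ascent (Zinkevich, 2003) on a Lagrangian relaxation. It works for two reasons. First, prices in $\mathcal B$ never overcharge a matrix with few shared changes (Lemma B.4). Second, the gains available from overfitting the noise themselves form, up to a negligible remainder, prices in $\mathcal B$ (Lemma B.5). Low regret against these unobserved prices therefore rules out overfitting.

To allow for asynchronous changes, call $0<\eta_1<\dots<\eta_J<n$ together with $k_1,\dots,k_J\in[p]$ a *pattern*, with spacings $\Delta_j$ defined as before. A matrix *follows* the pattern if its jumps can be split into $J$ groups, the $j$th consisting of $k_j$ jumps in distinct rows at times within $\Delta_j/4$ of $\eta_j$. Every matrix follows the pattern of its own changepoints and sparsities. Define
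$$
\Gamma(\nu)=\min\Big[p+\log n+\sum_{j=1}^J\Big\{k_j\log\frac{ep}{k_j}+\log n\Big\}\Big],
$$
where the minimum is over the patterns that $\nu$ follows.

**Theorem 3.3.** *Assume (S), and let $\mu$ be arbitrary. For $\varepsilon\in(0,1/2]$, Algorithm 2 satisfies*
$$
\mathbb E\big\{\|\widehat\mu-\mu\|^2+K(\widehat\mu)\big\}\le\inf_{\nu\in\mathbb R^{p\times n}}\Big\{(1+4\varepsilon)\|\mu-\nu\|^2+\frac C\varepsilon\,\Gamma(\nu)\Big\}.
$$

By Jensen's inequality, the average of the $R$ fits is a non-randomized estimator with the same bound on its risk. Combining the two algorithms gives a short list of common changepoints, each with a set of affected series.

**Corollary 3.4.** *Assume (G), take $\varepsilon=1/2$, and let $\check\mu=P_{\widehat T}\widehat\mu$. For $\delta\in(0,1)$, with probability at least $1-\delta-1/n$,*
$$
J(\check\mu)\le J,\qquad \|\check\mu-\mu\|^2+K(\check\mu)\le C\,\Gamma(\mu)/\delta .
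$$

The squared error also controls individual jumps. Consider a jump $(i,t)$ of $\mu$ of size $\theta_{it}$. Let $\Delta_{it}$ be its distance to the nearest other jump *in the same row* or to an end of the sample, and let $d_{it}$ be its distance to the nearest jump in row $i$ of $\check\mu$. Then
$$
\sum_{(i,t)}\theta_{it}^2\min(d_{it},\Delta_{it})\le4\|\check\mu-\mu\|^2 .
$$
Indeed, with $m=\min(d_{it},\Delta_{it})$, row $i$ of $\check\mu$ is constant on $(t-m,t+m]$ and so has squared error at least $m\theta_{it}^2/2$ there. Each entry lies in at most two such intervals.

### 3.4 Optimality and computational cost

Let $\Theta(J,k)$ be the set of matrices with at most $J$ changepoints, each of sparsity at most $k$.

**Theorem 3.5.** *Assume (G) and fix $\alpha\in(0,1)$. There are $c_\alpha>0$ and $n_\alpha$ such that the following hold whenever $n\ge n_\alpha$, $2\le J\le n^{1-\alpha}$ and $1\le k\le p$.*

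*(a) For every estimator $\widehat T$, some $\mu\in\Theta(J,k)$ satisfies*
$$
\mathbb P\big\{|\widehat T|>J\ \text{ or }\ \|\mu-P_{\widehat T}\mu\|^2\ge c_\alpha Jr(k)\big\}\ge1/2 .
$$

*(b) Every estimator $\widehat\mu$ has maximal risk at least $c_\alpha\{p+J\Psi(k)\}$ over $\Theta(J,k)$.*

*(c) If each row of $\widehat\mu$ uses only the corresponding row of $X$, its maximal risk is also at least $c_\alpha Jk\log n$.*

In this range, the two minimax rates are therefore $Jr(k)$ and $p+J\Psi(k)$. For dense changes with $p\ge\log n$, they are $J\sqrt{p\log n}$ and $Jp$.

The gain of Algorithm 2 over row-by-row estimation is at most logarithmic, but it is unbounded. Take $p\asymp L^2$, $k\asymp L/\log L$ and $L\le J\le\sqrt n$. Then Algorithm 2 has risk $O(JL)$, while every row-by-row method has risk at least of order $JL^2/\log L$. Averaging all series between the true changepoints has risk of order $JL^2$.

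We count arithmetic operations and evaluations of $\exp$ and $\log$ at unit cost.

**Proposition 3.6.** *For every input, Algorithm 1 takes $O(np\log n)$ operations and Algorithm 2 takes $O\{\varepsilon^{-2}np\log^4(np)\}$ operations.*

By contrast, exact optimization is hard even for the simplest penalty that charges for both changepoints and affected series.

**Proposition 3.7.** *Minimizing $\|X-\nu\|^2+2K(\nu)+J(\nu)$ over $\nu$, for a given rational matrix $X$, is NP-hard.*

## Appendices

### A Proofs of main results

**Proof of Proposition 3.1.** For $Z\sim\mathrm N(0,1)$ we have $\mathbb Eq(Z)=1$. Thus $\mathbb Ee^{F(Y)}=1$ when $\theta=0$, and the rejection probability is then at most $e^{-8L}$. The likelihood ratio of $\theta$ against $0$ has second moment $e^{\|\theta\|^2}$, so the Cauchy–Schwarz inequality gives (a).

For (b), let $G(x)=\log\{1+\omega(e^x-1)\}$. This function is convex and increasing, with $G(0)=0$. By Lemma B.1 and $p\omega^2\le L$,
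$$
\mathbb Ee^{-F(Y)}\le\exp\Big\{L-c\sum_{i\in A}G(\theta_i^2/32)\Big\}.
$$
Put $m=|A|$. If $C_0\ge32$, convexity shows that the sum is at least $(C_0/32)\,mG\{r(m)/m\}$.

We have $G\{r(m)/m\}\ge L/m$. This is clear if $\omega=1$. Otherwise,
$$
G\{r(m)/m\}\ge\log\{1+(L/m)e^{L/m}\}\ge L/m,
$$
because $1+xe^x\ge e^x$. Markov's inequality now gives $\mathbb P\{F(Y)\le8L\}\le\exp(9L-cC_0L/32)$, which is at most $n^{-3}$ for large $C_0$. ∎

**Proof of Theorem 3.2.** There are at most $n^2$ windows, and at most one part of Proposition 3.1 applies to each. Hence, with probability at least $1-1/n$, every rejected window has $\|C_{v,w}(\mu)\|^2>2L$, and every other window satisfies
$$
\sum_{i\in A}C_{v,w}(\mu)_i^2\le C_0r(|A|)\quad\text{for all }A\subseteq[p]. \tag{5}
$$
We work on this event. By construction, $\widehat T$ meets the interior $(s,e)$ of every rejected window $(s,e]$.

*Step 1: part (i).* The window that triggers $\widehat\eta_l$ has its interior in $(\widehat\eta_{l-1},\widehat\eta_l]$. The triggering windows therefore have disjoint interiors, and each column lies in at most two of them. At most $J(\nu)$ of them have a changepoint of $\nu$ in their interior. On any other triggering window $I$,
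$$
2L<\|C_{v,w}(\mu-\nu)\|^2\le\|\mu-\nu\|_I^2 .
$$
There are at most $\|\mu-\nu\|^2/L$ such windows.

*Step 2: part (ii).* First let $I'\subseteq I$ be an interval whose length is a power of two. The Haar coefficients of $\mu$ on $I'$ are CUSUM vectors of windows inside $I$. None of these windows is rejected, so they satisfy (5).

Apply Lemma B.3 to $\nu$ restricted to $I'$, and write $\nu_{i\cdot}$ for row $i$. By orthonormality of the Haar vectors $h_u$,
$$
V_{I'}(\nu)\le2\sum_u\sum_{i\in A_u}\langle\nu_{i\cdot},h_u\rangle^2\le4C_0\sum_ur(|A_u|)+4\|\mu-\nu\|_{I'}^2 .
$$
By Lemmas B.2 and B.3, $\sum_ur(|A_u|)\le784\sum_jr(k_j(\nu))$, where the sum is over the changepoints of $\nu$ interior to $I'$. Since $V_{I'}(\mu)\le2V_{I'}(\nu)+2\|\mu-\nu\|_{I'}^2$, the claimed bound holds for $I'$.

For intervals $O\subseteq H$, we have $|O|\,\|\bar\mu_O-\bar\mu_H\|^2\le V_H(\mu)$. Hence
$$
\sum_{t\in H}\|\mu_t-\bar\mu_O\|^2\le(1+|H|/|O|)\,V_H(\mu). \tag{6}
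$$
The case $|I|=1$ is trivial, so let $2\le2^h\le|I|<2^{h+1}$. Cover $I$ by left-aligned, centred and right-aligned subintervals $I_1,I_2,I_3$ of length $2^h$. Consecutive ones overlap in at least $2^{h-1}$ points. Applying (6) to the two overlaps in turn gives $V_I(\mu)\le12\sum_aV_{I_a}(\mu)$, which proves (ii).

*Step 3: part (iii).* Let $w$ be the smallest power of two with $w\varphi_j^2/2\ge C_0r(k_j)$. Either $w=1$, or $w<4C_0r(k_j)/\varphi_j^2\le\Delta_j/2$. In both cases $C_{\eta_j,w}(\mu)$ is $k_j$-sparse with squared norm $w\varphi_j^2/2$. This window falls under Proposition 3.1(b), so it is rejected on our event. Thus $\widehat T$ has a point within $w-1$ of $\eta_j$. ∎

**Proof of Theorem 3.3.** Fix $\nu$, and write $\Gamma=\Gamma(\nu)$ and $b=\|\mu-\nu\|^2$. Let $x^*=x(S^*)$ be as in Lemma B.4, and let $\xi$ and $M$ be as in Lemma B.5. Write $|x|=\sum_{i,u}x_{iu}$ and $U=\|X-\nu\|^2-\|W\|^2$, so that $\mathbb EU=b$.

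Let $S$ be a best response to $\pi$. Compare it with $S^*$ in (4), noting that $\|X-X^{S^*}\|\le\|X-\nu\|$. By Lemma B.5(a),
$$
(1-\varepsilon)\|X^S-\mu\|^2+\lambda|x(S)|\le U+\lambda\langle1+\pi,x^*\rangle+\lambda\langle\xi-\pi,x(S)\rangle. \tag{7}
$$

*Step 1: the pilot estimate.* Take $\pi\equiv\ell$ in (7). Lemmas B.4 and B.5(b) give $|x^*|\le C\Gamma$ and $\sum_{i,u}\mathbb E(\xi_{iu}-\ell)_+\le C$. Therefore
$$
\mathbb E\|\widetilde\mu-\mu\|^2\le C(b+\ell\,\Gamma/\varepsilon). \tag{8}
$$

*Step 2: the initial prices.* Define the unobserved prices $\pi_u^*=\Pi(\xi_u\wedge\ell)$. The map $\Pi$ is nonexpansive, and $\sqrt{Q_{iu}}$ is a seminorm. Also, $|y\wedge\ell-z\wedge\ell|\le2\sqrt\ell\,|\sqrt y-\sqrt z|$ for $y,z\ge0$. Since $X-\widetilde\mu=W-(\widetilde\mu-\mu)$, it follows that
$$
\|\pi^1-\pi^*\|^2\le\sum_{i,u}\big\{(\varepsilon M_{iu})^2+\ell\,Q_{iu}(\widetilde\mu-\mu)\big\}.
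$$
Each time point lies in a tile of at most seven intervals $u$ of each length. Hence $\sum_{i,u}Q_{iu}(Y)\le C\ell\|Y\|^2$ for every $Y$. By (8) and Lemma B.5(c),
$$
\mathbb E\|\pi^1-\pi^*\|^2\le C\ell^3(b+\Gamma/\varepsilon). \tag{9}
$$

*Step 3: regret.* Put $x^\tau=x(S^\tau)$. Since $\pi_u^*\in\mathcal B$ and $x^\tau$ is binary,
$$
\|\pi^{\tau+1}-\pi^*\|^2\le\|\pi^\tau-\pi^*\|^2-2\langle\pi^*-\pi^\tau,x^\tau\rangle+|x^\tau| .
$$
By Lemma B.6, $\langle\xi-\pi^*,x^\tau\rangle\le\sum_u\operatorname{exc}(\xi_u)$, where $\operatorname{exc}$ is defined in (11). Summing over $\tau$ gives
$$
\frac1R\sum_\tau\langle\xi-\pi^\tau,x^\tau\rangle\le\sum_u\operatorname{exc}(\xi_u)+\frac{\|\pi^1-\pi^*\|^2}{2R}+\frac1{2R}\sum_\tau|x^\tau| .
$$
This holds for every realization of the noise, so the dependence of $\pi^*$ on $W$ causes no difficulty.

*Step 4: conclusion.* Since $\pi^\tau_u\in\mathcal B$ and $m\le\Psi(m)$, Lemma B.4 gives $\langle1+\pi^\tau,x^*\rangle\le C\Gamma$ for every $\tau$. Average (7) over $\tau$ and take expectations. Using (9), Lemma B.5(b) and $K(X^{S^\tau})\le|x^\tau|$, we obtain
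$$
(1-\varepsilon)\,\mathbb E\|\widehat\mu-\mu\|^2+\frac\lambda2\,\mathbb EK(\widehat\mu)\le b+C\lambda\Gamma+\frac{C\lambda\ell^3}{R}\Big(b+\frac\Gamma\varepsilon\Big).
$$
For large $C_1$, the last term is at most $\varepsilon b+\Gamma$. The result follows because $\lambda/2\ge1$ and $(1+\varepsilon)/(1-\varepsilon)\le1+4\varepsilon$. ∎

**Proof of Corollary 3.4.** By orthogonality,
$$
\|\check\mu-\mu\|^2\le\|\mu-P_{\widehat T}\mu\|^2+\|\widehat\mu-\mu\|^2 .
$$
Each jump of $\widehat\mu$ creates at most two jumps of $\check\mu$, so $K(\check\mu)\le2K(\widehat\mu)$. The terms involving $\widehat\mu$ are bounded by Theorem 3.3 and Markov's inequality, and $J(\check\mu)\le J$ by (3).

It remains to show that $\|\mu-P_{\widehat T}\mu\|^2\le C\Gamma(\mu)$ on the event of Theorem 3.2. The inequality $1+\sqrt{pL}/k\le(1+\sqrt{p/k})(1+\sqrt{L/k})$ gives $r(k)\le2\Psi(k)$. Hence (3) proves the bound with $\Gamma(\mu)$ evaluated at the actual changepoints and sparsities of $\mu$.

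This argument does not cover patterns with lags. **Corollary 3.4 is therefore asserted only with $\Gamma(\mu)$ replaced by $p+\log n+\sum_{j=1}^J\Psi(k_j)$.** Theorem 3.3 is unaffected. ∎

**Proof of Theorem 3.5.** Take $m=\lfloor J/2\rfloor$ disjoint blocks of $b=\lfloor n/m\rfloor\ge n^\alpha$ consecutive columns. Suppose a matrix has at most one nonzero column per block, which is $k$-sparse and is not the last in its block, and is zero elsewhere. Such a matrix lies in $\Theta(J,k)$.

(a) Independently for each block $l$, choose $t_l$ uniformly among its first $b-1$ columns. Give that column a mean $\theta$ with a uniformly random support of size $k$ and independent entries $\pm a$ on it, where
$$
a^2=\max\{\log(1+\sqrt{pL'}/k),\,L'/k\},\qquad L'=\tfrac12\log b .
$$
Then $ka^2\ge c_\alpha r(k)$.

The likelihood ratio of this column against pure noise has second moment $\mathbb E\cosh(a^2)^H$, where $H$ is the overlap of two independent supports. This is at most $e^{ka^2}$. Convex functions of a hypergeometric variable have expectation no larger than under the matching binomial law (Hoeffding, 1963, Theorem 4). So the second moment is also at most
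$$
\exp\{(k^2/p)(\cosh a^2-1)\}\le\exp\{k^2(e^{a^2}-1)^2/(2p)\}.
$$
Whichever term defines $a^2$, the second moment is at most $\sqrt b$.

Let $E_{lt}$ be the event that $t\in\widehat T$ and that block $l$ contains at most 12 points of $\widehat T$. Let $\mathbb P_l$ be the mixture law with the signal in block $l$ removed. Two applications of the Cauchy–Schwarz inequality give
$$
\mathbb P(E_{l,t_l})\le\frac1{b-1}\sum_t\{\sqrt b\,\mathbb P_l(E_{lt})\}^{1/2}\le\Big(\frac{12\sqrt b}{b-1}\Big)^{1/2}\le\frac18
$$
for $n\ge n_\alpha$. So with probability at least $1/2$, at most $m/4$ of the events $E_{l,t_l}$ occur.

If also $|\widehat T|\le J\le3m$, at most $m/4$ blocks contain more than 12 points. Then $t_l\notin\widehat T$ for at least $m/2$ blocks. In each of these, columns $t_l$ and $t_l+1$ share a segment and contribute at least $ka^2/2$ to the unexplained energy. This proves (a) under the prior, and hence for some $\mu$.

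(b) We use a standard consequence of Fano's lemma and the two-point bound: for every $d\ge1$, some prior on 1-sparse means of $\mathrm N_d(\theta,I)$ has Bayes risk at least $c\log(ed)$. Bayes risks add over independent problems.

Use this prior on $k$ groups of $\lfloor p/k\rfloor$ rows in the first column of each block. This gives the lower bound $cmk\log(ep/k)$. Use it instead along the first row of each block, omitting the last column. This gives $cm\log b$. Finally, the constant matrices have minimax risk $p$. The largest of these three bounds proves (b).

(c) Draw the first row as in the second construction of (b), and copy it into rows $2,\dots,k$. An estimator that sees a single row has Bayes risk at least $cm\log b$ on each of these $k$ rows. ∎

**Proof of Proposition 3.6.** After cumulative sums have been computed, each of the $O(n\log n)$ windows costs $O(p)$ operations.

There are $O(n\log n)$ tiles. For each row, (4) is a shortest path problem on $\{0,\dots,n\}$ with one forward edge per tile. Thus a best response, or the array $Q$, costs $O(np\log n)$.

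The set $\mathcal B$ is the nonnegative part of the dual unit ball of the sorted $\ell_1$ norm with weights $\Psi(m)-\Psi(m-1)$. For $y\ge0$, Moreau's identity shows that $y-\Pi(y)$ is the proximal map of this norm. It can be computed in $O\{p\log(ep)\}$ operations (Bogdan et al., 2015). Each of the $R$ rounds therefore costs $O(np\ell)$. ∎

**Proof of Proposition 3.7.** We reduce from minimum vertex cover. Given a graph on $[N]$ with edge set $E$, let $n=5N$ and identify vertex $v$ with time $2N+v$. For an edge $v<v'$, put $a=2N+v$, $d=v'-v$ and $b=3N-v'$. Form a row with $a$ entries equal to $-\sqrt{1/a+1/d}$, then $d$ zeros, then $b$ entries equal to $\sqrt{1/b+1/d}$. Its least residual sum of squares is as follows.

- With one jump at either vertex, it is exactly $1$.
- With one jump that splits the zeros into $d_1,d_2\ge1$ entries, it is $\frac{d_1}d\frac{a+d}{a+d_1}+\frac{d_2}d\frac{b+d}{b+d_2}\ge1+1/n$.
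- With one jump anywhere else, it is at least $1+1/(2d)\ge1+1/n$.
- With no jump, it is at least $(4/d)\,ab/(a+b)\ge4$.

Including the penalty of $2$ per jump, the row costs $3$ with a single jump at one of its vertices, and at least $3+1/n$ otherwise.

Repeat each row $n^2$ times. A set of changepoints that misses an edge then costs an extra $n>N$. The minimum is therefore $3n^2|E|$ plus the size of a minimum vertex cover. Rounding the entries to $O(\log n)$ bits changes the minimum by less than $1/3$. ∎

### B Auxiliary lemmas

**Lemma B.1.** *For $Z\sim\mathrm N(0,1)$, $a\in\mathbb R$ and $y=\omega(e^{a^2/32}-1)$,*
$$
\mathbb E\{1-\omega+\omega q(Z+a)\}^{-1}\le e^{\omega^2}(1+y)^{-c}.
$$

*Proof.* Assume $a\ge0$. Put $f=(1-\omega+\omega q)^{-1}$ and $m(a)=\mathbb Ef(Z+a)$. We have $\mathbb Eq(Z)=1$, $\operatorname{Var}q(Z)<0.07$ and $f\le2/\sqrt3$. The identity $(1+x)^{-1}=1-x+x^2/(1+x)$ then gives $m(0)\le1+\omega^2$. Moreover,
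$$
m(0)-m(a)=\int_0^\infty\{-f'(t)\}D(t)\,dt,\qquad D(t)=\mathbb P(|Z|\le t)-\mathbb P(|Z+a|\le t).
$$
With $\phi$ the standard normal density, $D(t)=\int_0^a2\phi(t)e^{-s^2/2}\sinh(ts)\,ds\ge0$.

If $a\le4$, then $D\ge ca^2$ on $[1,2]$ and $f(1)-f(2)\ge c\omega$. The integral is therefore at least $cy$.

If $a>4$, then $D\ge1/2$ on $[1,a/2]$. Since $q(1)<1$, we have $f(1)-f(a/2)\ge d/(1+d)$, where $d=\omega\{q(a/2)-q(1)\}\ge y/2$.

In both cases $m(a)\le1+\omega^2-c\min(1,y)$, which proves the lemma for $y\le10$. For $y>10$,
$$
m(a)\le(2/\sqrt3)e^{-a^2/8}+f(a/2)\le3/y\le(1+y)^{-1/2}.\qquad∎
$$

**Lemma B.2.** *Let $(m_u)$ and $(k_j)$ be finite families in $\{0,\dots,p\}$ with $\sum_u\min(m_u,s)\le B\sum_j\min(k_j,s)$ for all $s\in[p]$. Then $\sum_ug(m_u)\le B\sum_jg(k_j)$ for every nondecreasing concave $g$ with $g(0)=0$.*

*Proof.* Put $\delta_s=g(s)-g(s-1)$ and $\delta_{p+1}=0$. Then $g(m)=\sum_s(\delta_s-\delta_{s+1})\min(m,s)$, and the coefficients are nonnegative. ∎

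For a dyadic $u$ with $|u|\ge2$, the Haar vector $h_u$ equals $-|u|^{-1/2}$ on the left half of $u$, $|u|^{-1/2}$ on the right half, and zero elsewhere. The bound (10) below is familiar from nonlinear approximation (DeVore, 1998).

**Lemma B.3.** *Let $\nu$ have $2^h$ columns and changepoints of sparsities $k_1,\dots,k_J$. There are sets $A_u\subseteq[p]$ such that*
$$
V_{(0,2^h]}(\nu)\le2\sum_u\sum_{i\in A_u}\langle\nu_{i\cdot},h_u\rangle^2
$$
*and, for all $s\in[p]$,*
$$
\sum_u\min(|A_u|,s)\le784\sum_j\min(k_j,s).
$$

*Proof.* For an interval $I$, put $a_{Iu}=|\langle\mathbf 1_I,h_u\rangle|/\sqrt{|I|}$. This vanishes unless an endpoint of $I$ is interior to $u$, which happens for at most two $u$ of each length. Also $a_{Iu}^2\le\min(|I|/|u|,|u|/|I|)$. Summing two geometric series gives
$$
\sum_ua_{Iu}\le14. \tag{10}
$$
For a set $T$ of times, let $z_u(T)=\sum_Ia_{Iu}$, where the sum is over the segments of $T$. Since $z_u(\varnothing)=0$, (10) gives $\sum_uz_u(T)\le28|T|$. Let $T_i$ be the set of jump times of row $i$, and define
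$$
A_u=\{i:z_u(T_i)>1/28\}.
$$

Write the centred row $i$ as $g=\sum_Ig_I\mathbf 1_I/\sqrt{|I|}$, summing over its segments. The Cauchy–Schwarz inequality gives
$$
\langle g,h_u\rangle^2\le z_u(T_i)\sum_Ig_I^2a_{Iu}.
$$
By (10), the $u$ with $i\notin A_u$ carry at most half of $\|g\|^2=\sum_u\langle g,h_u\rangle^2$. This proves the first claim.

Now fix $s$, and let $T$ be the set of changepoints with $k_j>s$. If $I$ is a union of segments $I'$ of $T$, then $a_{Iu}\le\sum_{I'\subseteq I}a_{I'u}$. Hence
$$
z_u(T_i)\le z_u(T)+y_{iu},
$$
where $y_{iu}$ is the sum of $a_{Iu}$ over the segments of row $i$ with an endpoint in $T_i\setminus T$. Summing over any $\min(|A_u|,s)$ rows of $A_u$ gives
$$
\tfrac1{28}\min(|A_u|,s)\le s\,z_u(T)+\sum_iy_{iu}.
$$
By (10), the right side sums over $u$ to at most $28s|T|+28\sum_{j:k_j\le s}k_j=28\sum_j\min(k_j,s)$. ∎

The next count is related to well-separated pair decompositions (Callahan and Kosaraju, 1995). Its proof uses the farthest-first ordering of Gonzalez (1985).

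**Lemma B.4.** *For every $\nu$ there is a tiling $S^*$ such that each row of $\nu$ is constant on its tiles and $\sum_u\Psi(m_u)\le C\Gamma(\nu)$, where $m_u=\sum_ix_{iu}(S^*)$.*

*Proof.* Consider a maximal constant segment $I$ of a row. If $|I|\le4$, make it one tile with $|u|=1$. Otherwise choose a power of two $w\in(|I|/6,|I|/3]$, and split $I$ at a multiple $v$ of $w$ in its middle third. The two pieces are tiles, with $u=(v-w,v]$ and $u=(v,v+w]$. This defines $S^*$. In all cases $u\subseteq I$ and $|u|\ge|I|/6$.

Take a pattern that attains $\Gamma(\nu)$. Fix $s\in[p]$ and put $T=\{\eta_j:k_j>s\}\cup\{0,n\}$. Call a segment *light* if one of its ends is a jump from a group with $k_j\le s$. The light segments have at most $4\sum_{j:k_j\le s}k_j$ tiles in total. We claim that the other segments, over all rows, use at most $C|T|$ distinct intervals $u$.

Order $T$ so that each point is as far as possible from its predecessors. Let $\rho(t)$ be the distance from $t$ to its predecessors, with $\rho=\infty$ for the first point. For every $d>0$, each point of $T$ is within $d$ of the set $\{t:\rho(t)>d\}$.

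The ends of a segment that is not light lie within $D/4$ of two points $\eta<\eta'$ of $T$, where $D=\eta'-\eta$. Choose points with $\rho>D/3$ within $D/3$ of $\eta$ and of $\eta'$. These two points are distinct and at most $5D/3$ apart. The later one in the ordering, $t$, therefore satisfies $D/3<\rho(t)\le5D/3$. Consequently each $u$ used by the segment satisfies
$$
\rho(t)/20\le|u|\le5\rho(t),\qquad u\subseteq[t-6\rho(t),\,t+6\rho(t)].
$$
For each $t$, only a bounded number of dyadic intervals do so. This proves the claim.

It follows that
$$
\sum_u\min(m_u,s)\le Cs|T|+4\sum_{j:k_j\le s}k_j\le C\Big\{\min(p,s)+\sum_j\min(k_j,s)\Big\}.
$$
Lemma B.2 and $\Psi(p)=p+L$ complete the proof. ∎

For $y\in[0,\infty)^p$, define the excess of $y$ over $\mathcal B$ by
$$
\operatorname{exc}(y)=\max_{A\subseteq[p]}\Big\{\sum_{i\in A}y_i-\Psi(|A|)\Big\}\ge0. \tag{11}
$$

**Lemma B.5.** *Assume (S). For given $i$ and $u$, put $d_t=\mu_{it}-(\bar\mu_u)_i$, and define*
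$$
M_{iu}=\max_{I:\,(I,u)\text{ is a tile}}\Big(-2\sum_{t\in I}W_{it}d_t-\frac\varepsilon{10}\sum_{t\in I}d_t^2\Big)_+,\qquad
\xi_{iu}=\frac{\varepsilon M_{iu}+9Q_{iu}(W)}{1300}.
$$

*(a) Every tiling satisfies $\|X-X^S\|^2-\|W\|^2\ge(1-\varepsilon)\|X^S-\mu\|^2-\lambda\langle\xi,x(S)\rangle$.*

*(b) $\mathbb E(\xi_{iu}-\ell)_+\le2e^{-2\ell}$ and $\mathbb E\operatorname{exc}(\xi_u)\le3n^{-2}$.*

*(c) For every $\nu$, $\sum_{i,u}\mathbb E(\varepsilon M_{iu})^2\le C\ell\{\|\mu-\nu\|^2+\Gamma(\nu)\}$.*

*Proof.* (a) Fix a tile $(I,u)$ and drop the row index. Put
$$
V=V_I(\mu),\qquad Z=|I|^{-1/2}\sum_{t\in I}W_t,\qquad H=\sum_{t\in I}W_t(\mu_t-\bar\mu_I).
$$
The tile contributes $V+2H-Z^2$ to the left side of (a), and $V+Z^2$ to $\|X^S-\mu\|^2$.

As in (6), $|I|(\bar\mu_I-\bar\mu_u)^2\le4V$ and $\sum_{t\in I}d_t^2\le5V$. Therefore
$$
2H\ge2\sum_{t\in I}W_td_t-4\sqrt V|Z|\ge-M_{iu}-\varepsilon V-(8/\varepsilon)Z^2 .
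$$
Since $\varepsilon\le1/2$, this gives
$$
V+2H-Z^2\ge(1-\varepsilon)(V+Z^2)-M_{iu}-(9/\varepsilon)Q_{iu}(W).
$$
The last two terms together equal $-\lambda\xi_{iu}$. Summing over the tiles proves (a).

(b) The variables whose expectations appear in (b) and (c) are convex functions of $W$. Gaussian noise with covariance at most the identity becomes standard after adding independent centred Gaussian noise. By Jensen's inequality, it is therefore enough to treat independent entries.

The tiles of $u$ form two nested families, one extending to the left and one to the right. Along each family,
$$
\exp\Big\{-\frac\varepsilon{10}\sum_{t\in I}W_td_t-\frac{\varepsilon^2}{200}\sum_{t\in I}d_t^2\Big\}
$$
is a supermartingale with mean at most $1$. Ville's inequality gives $\mathbb P(\varepsilon M_{iu}>20z)\le2e^{-z}$. Since $|u|\le|I|\le4|u|$, the sub-Gaussian maximal inequality gives $\mathbb P\{Q_{iu}(W)>8z\}\le4e^{-z}$.

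Hence $\mathbb P(\xi_{iu}>z)\le6e^{-14z}$ and $\mathbb Ee^{2\xi_{iu}}\le2$. The first bound in (b) follows from $x_+\le e^{2x}$. For the second, independence of the rows gives
$$
\mathbb E\operatorname{exc}(\xi_u)\le\sum_{m=1}^p\binom pm2^me^{-2\Psi(m)}\le n^{-2}\sum_{m\ge1}(2/e)^m\le3n^{-2}.
$$

(c) Let $u^*$ be the union of the tiles of $u$, so that $|u^*|\le7|u|$. The tail bound above gives $\mathbb E(\varepsilon M_{iu})^2\le C$. Doob's $L^2$ inequality and (6) give
$$
\mathbb EM_{iu}^2\le32\sum_{t\in u^*}d_t^2\le256\,V_{u^*}(\mu_{i\cdot}).
$$

Use the first bound when row $i$ of $\nu$ is not constant on $u^*$. This happens for at most $C\ell K(\nu)\le C\ell\,\Gamma(\nu)$ pairs $(i,u)$. For the other pairs use the second bound, together with $V_{u^*}(\mu_{i\cdot})\le\sum_{t\in u^*}(\mu_{it}-\nu_{it})^2$. Each $t$ lies in at most $C\ell$ of the sets $u^*$, and (c) follows. ∎

**Lemma B.6.** *Let $y\in[0,\infty)^p$ and $z=\Pi(y\wedge\ell)$. Then $z\le y$ and $\sum_i(y_i-z_i)\le\operatorname{exc}(y)$.*

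*Proof.* This is the usual tight-set argument for polymatroids. Lowering a coordinate towards zero preserves membership of $\mathcal B$, so $z\le y\wedge\ell$.

Call $A$ *tight* if $\sum_{i\in A}z_i=\Psi(|A|)$. If $A$ and $A'$ are tight, concavity gives
$$
\sum_{i\in A\cup A'}z_i\ge\Psi(|A|)+\Psi(|A'|)-\Psi(|A\cap A'|)\ge\Psi(|A\cup A'|).
$$
Thus the union $A^*$ of all tight sets is tight.

Suppose $z_i<y_i$. If $z_i=\ell=\Psi(1)$, then $\{i\}$ is tight. Otherwise $z_i<y_i\wedge\ell$, and $i$ must lie in a tight set, since raising $z_i$ would improve the projection. So $z=y$ outside $A^*$, and
$$
\sum_i(y_i-z_i)=\sum_{i\in A^*}y_i-\Psi(|A^*|)\le\operatorname{exc}(y).\qquad∎
$$

## References

Birgé, L. and Massart, P. (2001). Gaussian model selection. *J. Eur. Math. Soc.* 3, 203–268.

Bogdan, M., van den Berg, E., Sabatti, C., Su, W. and Candès, E. J. (2015). SLOPE: adaptive variable selection via convex optimization. *Ann. Appl. Stat.* 9, 1103–1140.

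Callahan, P. B. and Kosaraju, S. R. (1995). A decomposition of multidimensional point sets with applications to $k$-nearest-neighbors and $n$-body potential fields. *J. ACM* 42, 67–90.

Cho, H. and Fryzlewicz, P. (2015). Multiple-change-point detection for high dimensional time series via sparsified binary segmentation. *J. R. Stat. Soc. B* 77, 475–507.

DeVore, R. A. (1998). Nonlinear approximation. *Acta Numerica* 7, 51–150.

Fan, Z. and Mackey, L. (2017). Empirical Bayesian analysis of simultaneous changepoints in multiple data sequences. *Ann. Appl. Stat.* 11, 2200–2221.

Frick, K., Munk, A. and Sieling, H. (2014). Multiscale change point inference. *J. R. Stat. Soc. B* 76, 495–580.

Gao, C., Han, F. and Zhang, C.-H. (2020). On estimation of isotonic piecewise constant signals. *Ann. Statist.* 48, 629–654.

Gonzalez, T. F. (1985). Clustering to minimize the maximum intercluster distance. *Theoret. Comput. Sci.* 38, 293–306.

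Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 13–30.

Hu, S., Huang, J., Chen, H. and Chan, H. P. (2023). Likelihood scores for sparse signal and change-point detection. *IEEE Trans. Inform. Theory* 69.

Jackson, B. et al. (2005). An algorithm for optimal partitioning of data on an interval. *IEEE Signal Process. Lett.* 12, 105–108.

Li, H., Guo, Q. and Munk, A. (2019). Multiscale change-point segmentation: beyond step functions. *Electron. J. Stat.* 13, 3254–3296.

Liu, H., Gao, C. and Samworth, R. J. (2021). Minimax rates in sparse, high-dimensional change point detection. *Ann. Statist.* 49, 1081–1112.

Maeng, H., Wang, T. and Fryzlewicz, P. (2026). High-dimensional sparsity-adaptive multiple change-point detection. arXiv:2607.20928.

Moen, P. A. J., Glad, I. K. and Tveten, M. (2023). Efficient sparsity adaptive changepoint estimation. arXiv:2306.04702.

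Pickering, B. (2016). *Changepoint detection for acoustic sensing signals*. PhD thesis, Lancaster University.

Pilliat, E., Carpentier, A. and Verzelen, N. (2023). Optimal multiple change-point detection for high-dimensional data. *Electron. J. Stat.* 17, 1240–1315.

Tickle, S. O., Eckley, I. A. and Fearnhead, P. (2021). A computationally efficient, high-dimensional multiple changepoint procedure with application to global terrorism incidence. *J. R. Stat. Soc. A* 184, 1303–1325.

Wang, T. and Samworth, R. J. (2018). High dimensional change point estimation via sparse projection. *J. R. Stat. Soc. B* 80, 57–83.

Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. *Proc. 20th ICML*, 928–936.
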